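# ARBITRARY SLOW DYNAMICS OF LEARNING WITH FINITE MEMORY IN MIS-SPECIFIED MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n\ge2$ firms, each of which ignores its rivals, fits a linear demand curve by least squares to its last $L$ observations, and charges the price that seems best. True demand is smooth, positive and free of noise, cross effects are non-zero, and $L\ge n+3$. We show that every sufficiently slow sequence of prices in a compact set of dispersed self-sustaining equilibria is followed for ever, to a given accuracy, by an exact learning path. In the linear duopoly these equilibria include all common prices strictly between the Nash and the cartel price. If the steps of the sequence tend to zero, the path can be chosen so that forecast errors vanish and, once standardised, are serially uncorrelated. Exact residual tests on the remembered data then reject at their nominal frequency. The paths start from special initial conditions and are unstable.

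## Introduction

An agent who knows that her model of the world is rough has two obvious precautions available. She can discard old data, and she can watch her errors. If the errors become small and show no pattern, she will conclude that she has learned what there is to learn, and an observer may conclude that the market has settled. This paper shows how little follows from such evidence.

The setting is that of Kirman (1975, 1983), in which each firm regresses its sales on its own price and omits the prices of its rivals. Kirman found an open set of self-sustaining equilibria, each of which is reached from suitable initial conditions. Brousseau and Kirman (1991) argued that the convergence seen in simulations is an effect of an ever longer memory. They cut the memory to five periods and found a cycle numerically.

Their paper raises two questions about finite memory. The first is which motions of prices it permits. The second, with which they close, is whether the firms could infer from their observations that something is wrong. The same concern opens their paper, for in Kirman's construction the errors stop dead after three periods, which no econometrician would fail to notice.

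We answer the first question for slow motions. Fix any smooth market with non-zero cross effects and any memory $L\ge n+3$. Theorem 1 shows that the learning process can follow *every* sufficiently slow sequence in a compact set of dispersed equilibria, which are, roughly, the interior points of Kirman's set. Thus every compact connected set of such equilibria is the limit set of a learning path, and there is chaos near each of them. Theorem 2 addresses the second question. Prices can wander for ever while forecast errors tend to zero, are serially uncorrelated once standardised, and leave normalised residuals with exactly the distribution predicted by the classical normal model. Theorem 3 is a partial converse. For a duopoly it also shows that one observation beyond the memory would reveal a pattern.

Later work on this model has been concerned mainly with limit prices. Anufriev, Kopányi and Tuinstra (2013) and Cooper, Homem-de-Mello and Kleywegt (2015) describe the possible steady states. Baek, Farias and Wu (2026) give conditions for supra-competitive limits in a fluid approximation with full memory. Wu and Zeevi (2026) and Light and Wang (2026) obtain convergence results when firms experiment. We know of no earlier theorem on the non-convergent paths of the model with a fixed finite memory.

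The idea that deterministic errors may pass for noise is that of self-fulfilling mistakes (Grandmont (1998), Hommes and Sorger (1998)), and Schönhofer (1999) finds chaos under least squares learning in an overlapping generations economy. Those are particular models, and the errors do not vanish. Theorem 1 also recalls the indeterminacy theorem of Boldrin and Montrucchio (1986). There the economy is chosen to fit the desired dynamics, whereas here the market is given and only the initial prices are chosen.

Our method is related to the anti-integrable limit of Aubry and Abramovici (1990). Steering slow variables by the symbols of a fast chaotic motion is familiar from work on Arnold diffusion (Moeckel (2002), Brännström and Gelfreich (2008)). Our task is to find such a structure in least squares learning and to show that it controls every slow variable.

Like Kirman's theorem, ours are existence results. They do not describe what happens from randomly chosen initial prices.

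## A simple model

There are $n\ge2$ firms, with prices in an open set $P\subset\mathbb R^n_{++}$. Throughout the paper the true demands $d_i$ are $C^\infty$ on $P$ and satisfy

$$d_i>0,\qquad \partial d_i/\partial p_j\neq0\quad(j\ne i).\tag{1}$$

Production is costless. Constant unit costs are covered by measuring prices net of cost. The leading example is the duopoly of Brousseau and Kirman, on the set where prices and demands are positive:

$$d_i(p)=\alpha-\beta p_i+\gamma p_j,\qquad \alpha>0,\quad\beta>\gamma>0.\tag{2}$$

At date $t\ge L$ the *window* is the $n\times L$ matrix $W(t)=[p(t-L+1),\dots,p(t)]$. Let $m(t)$ be the mean of its columns and $\bar d_i(t)$ the mean of firm $i$'s sales over these dates. With sums over the window, put

$$T(t)=\sum_k\,(p(k)-m(t))(p(k)-m(t))^\top .$$

Firm $i$ believes that its sales are $a_i-b_ip_i$ plus an independent normal error. Its estimates and its next price are

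$$\hat b_i(t)=-\frac{\sum_k(p_i(k)-m_i(t))\,d_i(p(k))}{T_{ii}(t)},\qquad \hat a_i(t)=\bar d_i(t)+\hat b_i(t)m_i(t),\qquad p_i(t+1)=\frac{\hat a_i(t)}{2\hat b_i(t)}.\tag{3}$$

A *learning path* is a sequence $p(1),p(2),\dots$ in $P$ which satisfies (3), with $T_{ii}(t)>0$ and $\hat b_i(t)>0$, for all $i$ and all $t\ge L$. It is determined by its first $L$ terms.

All norms and inner products, including those of matrices, are Euclidean. We write $\mathbf e_s$ for the unit vectors, $\mathbf 1$ for the vector of ones, $\operatorname{dg}M$ for the vector of diagonal entries of $M$, and $y\odot\xi=y\xi^\top+\xi y^\top$. We put $H=\mathbf 1^\perp\subset\mathbb R^L$.

## Self-sustaining equilibria

Suppose that the window is concentrated near $p$. Firm $i$ then estimates the slope to be about $-\sum_j(\partial d_i/\partial p_j)T_{ji}/T_{ii}$. It wishes to stay at $p_i$ if this equals $d_i/p_i$. Accordingly define

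$$J_{ij}(p)=\frac1{p_i}\frac{\partial (p_id_i)}{\partial p_j},\qquad F(p)=\{T\text{ symmetric}:\operatorname{dg}(J(p)T)=0\}.\tag{4}$$

We call $p$ a *self-sustaining equilibrium* if $F(p)$ contains a non-zero positive semi-definite matrix. We call it *dispersed* if $F(p)$ contains a positive definite matrix and $\operatorname{dg}J(p)\ne0$. The last condition excludes only points at which all the Nash first-order conditions hold. Let $E$ be the set of dispersed equilibria.

In the duopoly (2), with $b_i^*=d_i(p)/p_i$, the equations in (4) read $\beta-b_i^*=\gamma T_{12}/T_{ii}$. Hence $E$ is given by

$$0<(\beta-b_1^*)(\beta-b_2^*)<\gamma^2,$$

which is the condition of Kirman (1983) with strict inequalities.

We shall need the $n\times n$ matrix $N(p,y)$, linear in $y\in\mathbb R^n$, which is defined by

$$N(p,y)\,\xi=\operatorname{dg}\big(J(p)(y\odot\xi)\big).\tag{5}$$

**Lemma 1**

*(a) For $p\in E$ the polynomial $y\mapsto\det N(p,y)$ is not identically zero.*

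*(b) $E$ is open, and there is a smooth map $\Sigma$ on $E$ such that $\Sigma(p)\in F(p)$ is positive definite with trace one.*

*(c) $E$ contains every $p$ such that $J_{ii}(p)<0$ for all $i$ and $J(p)v\gg0$ for some $v\gg0$.*

Part (c) covers all prices at which, to first order, each firm would gain by undercutting and all would gain from some joint increase. We fix $\Sigma$ from now on. The lemmas are proved in the Appendix.

## Least squares learning: dynamics

We prescribe a target $z(t)$ for prices and a target $\delta_t>0$ for their dispersion within the window. Put

$$\eta_t=\delta_t+\Big|\frac1{\delta_{t+1}}-\frac1{\delta_t}\Big|+\frac{|z(t+1)-z(t)|}{\delta_t}.\tag{6}$$

This is small when the dispersion is small and changes slowly, and the target moves by much less than the dispersion.

**Theorem 1**

*Let $L\ge n+3$, let $K\subset E$ be compact and let $\varepsilon>0$. There is $\eta>0$ such that the following holds for all sequences $z(t)\in K$ and $\delta_t>0$ with $\sup_t\eta_t\le\eta$.*

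*(i) There is a learning path with*

$$|p(t)-z(t)|\le\varepsilon\quad(t\ge1),\qquad |\delta_t^{-2}T(t)-\Sigma(z(t))|\le\varepsilon\quad(t\ge L).$$

*(ii) If also $\eta_t\to0$, the path can be chosen so that both left-hand sides tend to zero.*

*In both cases $p(1),\dots,p(L-1)$ may be prescribed anywhere in a non-empty open set.*

Now consider what a firm sees. Its forecast error is

$$e_i(t+1)=d_i(p(t+1))-\hat a_i(t)+\hat b_i(t)p_i(t+1).$$

Let $u_i(t)\in H$ be the vector of its remembered prices less their mean, and let $r_i(t)\in H$ be its vector of regression residuals. Then $(u_i/|u_i|,\,r_i/|r_i|)$ is an orthonormal pair in $H$. In the classical normal model with given regressors, $r_i/|r_i|$ is uniformly distributed on the unit vectors of $H$ orthogonal to $u_i$.

By an *exact residual test of size* $\alpha_0$ we mean a rejection region in the space of orthonormal pairs which has a boundary of measure zero and has probability $\alpha_0$ in the classical model for every $u_i$. The Durbin–Watson, RESET and Jarque–Bera tests, with exact critical values, are of this kind.

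**Theorem 2**

*The path in Theorem 1(ii) can be chosen so that, for every firm $i$, $r_i(t)\ne0$ for all large $t$ and the following hold.*

*(a) $e_i(t+1)=O(\delta_t)$. The standardised errors $e_i(t+1)/|r_i(t)|$ have limiting sample mean zero, positive limiting sample variance, and limiting sample autocovariance zero at every lag $k\ge1$.*

*(b) The empirical distribution of the pairs $(u_i/|u_i|,r_i/|r_i|)$ converges weakly to the uniform distribution. Hence every exact residual test of size $\alpha_0$ rejects with limiting frequency $\alpha_0$.*

Before turning to the proofs we record three consequences.

**Corollary**

*Let $L\ge n+3$.*

*(a) With $K,\varepsilon,\eta$ as in Theorem 1, every sequence in $K$ whose steps are at most $\eta^2/9$ is followed within $\varepsilon$ by a learning path. If the steps tend to zero, there is such a path with $p(t)-z(t)\to0$, with vanishing forecast errors and with the properties in Theorem 2.*

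*(b) Every non-empty compact connected subset of $E$ is the set of accumulation points of a learning path with these properties.*

*(c) The map $W(t)\mapsto W(t+1)$ has compact forward invariant sets of positive topological entropy on which prices are arbitrarily close to any given point of $E$.*

**Proof**

For the first claim in (a) take $\delta_t=\eta/3$. For the second, let $\omega_t=\sup_{k\ge t}|z(k+1)-z(k)|$ and put

$$1/\delta_1=3/\eta,\qquad 1/\delta_{t+1}=\min\{1/\delta_t+\eta/(3t),\ \omega_{t+1}^{-1/2}\}.$$

Then $\delta_t$ decreases to zero, $\omega_t\le\delta_t^2$, and $\eta_t\le2\delta_t+\eta/(3t)\le\eta$.

For (b), any two points of a compact connected set are joined within it by chains with arbitrarily small steps. Let $z(t)$ run through finer and finer nets along finer and finer chains.

For (c), let $K$ be a short segment, let $\varepsilon$ be much smaller than its length, and keep $\delta_t$ constant. Take the closure of the set of windows of the resulting paths. On it $T_{ii}$ and $\hat b_i=\bar d_i/(2p_i(t+1)-m_i)$ are bounded away from zero, so the map is continuous and leaves the set forward invariant. For some fixed $M$, the target may either rest at an end of the segment or cross it in each successive $M$ periods. This gives $2^k$ uniformly separated orbits in $kM$ periods. ∎

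## The two possible continuations

When the window is narrow, a small change in its shape changes the estimated slopes and so throws the next price far outside it. Prices can stay together only if each new observation nearly preserves $T$. There are two ways to preserve $T$ exactly. The new observation can repeat the one being forgotten, or it can be the mirror image of that observation in the mean of the other $L-1$. Our paths are small corrections of sequences of such repetitions and reflections.

A *state* is a pair $(m,X)$, where $m\in E$ and $X=[x_1,\dots,x_L]$ has rank $n$ and satisfies $X\mathbf 1=0$. At scale $\delta$ it represents the window $m\mathbf 1^\top+\delta X$. For small $\delta$, rule (3) gives the next price $m+\delta v$, with positive estimates $\hat b_i$, if and only if $\Phi=0$, where

$$\Phi_i(m,X,v,\delta)=\sum_sx_{is}\frac{d_i(m+\delta x_s)-d_i(m)}{\delta}+(XX^\top)_{ii}\,\frac{L^{-1}\sum_sd_i(m+\delta x_s)}{m_i+2\delta v_i}.\tag{7}$$

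By Taylor's formula,

$$\Phi=\operatorname{dg}(J(m)XX^\top)+\delta\,\Psi(m,X,v,\delta),\qquad \Psi(m,X,v,0)=\psi(m,X)-Dv.\tag{8}$$

Here $\Psi$ is smooth up to $\delta=0$, $\psi_i=\frac12\sum_sx_{is}\,x_s^\top\nabla^2d_i(m)x_s$, and $D$ is the diagonal matrix with positive entries $2d_i(m)(XX^\top)_{ii}/m_i^2$.

Give repetition the sign $\sigma=+1$ and reflection the sign $\sigma=-1$. The corresponding value of $v$, and the shift of the mean in units of $\delta$, are

$$v_\sigma(X)=\frac{\sigma L-1}{L-1}\,x_1,\qquad \mu_\sigma(X)=\frac{\sigma-1}{L-1}\,x_1.\tag{9}$$

Let $\rho_s=\mathbf e_s-\mathbf 1/L$, so that $x_s=X\rho_s$, and let $R_s$ be the reflection in the hyperplane orthogonal to $\rho_s$. The step changes $X$ into $XA_\sigma$, where

$$XA_+=[x_2,\dots,x_L,x_1],\qquad A_-=R_1A_+ .$$

The last column of $XA_\sigma$ is $\sigma x_1$. Both matrices $A_\sigma$ are orthogonal and fix $\mathbf 1$, and we regard them as elements of $O(H)$.

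A state is *regular* if $\det N(m,x_1)\ne0$. For a regular state and two successive signs $\sigma,\sigma'$ put

$$\Gamma_{\sigma\sigma'}=\operatorname{dg}\big(J'(m)[\mu_\sigma]XX^\top\big)+\Psi(m,XA_\sigma,v_{\sigma'}(XA_\sigma),0)-\Psi(m,X,v_\sigma(X),0),$$

$$h_{\sigma\sigma'}(m,X)=\big(\mu_\sigma,\ -x_1\odot N(m,x_1)^{-1}\Gamma_{\sigma\sigma'}\big),\tag{10}$$

where $J'(m)[\mu]$ is the derivative of $J$ in the direction $\mu$. The vector $h_{\sigma\sigma'}$ will be the first-order change in $(m,XX^\top)$. It is smooth on the regular states and *odd* in $X$. Since $\psi$ is unchanged by permuting columns,

$$h_{++}(m,X)=\big(0,\ x_1\odot N(m,x_1)^{-1}D(x_2-x_1)\big).\tag{11}$$

The correction needed at one date depends on the price wanted at the next. We therefore carry along a family of histories rather than a single one.

A *bundle* at date $t\ge L$, of scale $\delta$ and sign $\sigma$, consists of a closed ball in $\mathbb R^n$ with centre $q^0$ and radius $\delta$, together with a history $p(1),\dots,p(t)$ depending continuously on the point $q$ of the ball. We require that:

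i) each history, continued by $p(t+1)=q$, satisfies (3) at dates $L,\dots,t$;

ii) its last window $W(q)$ is Lipschitz in $q$ with constant $\delta^{3/4}$;

iii) $W(q^0)=m\mathbf 1^\top+\delta X$ for a state $(m,X)$ with $|q^0-m-\delta v_\sigma(X)|\le\delta^{7/4}$.

We call $(m,X)$ the state of the bundle. By (8), uniformly on compact sets of states,

$$\operatorname{dg}(J(m)XX^\top)=-\delta\,\Psi(m,X,v_\sigma(X),0)+O(\delta^{7/4}).\tag{12}$$

**Lemma 2**

*For each compact set of regular states there are $C$ and $\eta^*>0$ with the following property. Take a bundle at date $t$, of scale $\delta$ and sign $\sigma$, whose state $(m,X)$ lies in this set. Let $\sigma'$ be either sign and let $\delta+|1/\delta'-1/\delta|\le\eta\le\eta^*$. Then there is a bundle at date $t+1$, of scale $\delta'$ and sign $\sigma'$, whose state $(\tilde m,\tilde X)$ satisfies*

$$|\tilde X-XA_\sigma|\le C\delta,\qquad\big|(\tilde m,\tilde X\tilde X^\top)-(m,XX^\top)-\delta h_{\sigma\sigma'}(m,X)\big|\le C\delta\sqrt\eta.\tag{13}$$

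*Each of its histories extends a history of the first bundle by a price $p(t+1)$ within $\delta^{7/4}$ of $m+\delta v_\sigma(X)$.*

In a duopoly there is no other way for prices to stay together near $E$, as the following converse shows. Let $S(t)=(\operatorname{tr}T(t))^{1/2}$. Let $y(t)$ and $y'(t)$ be the deviations of $p(t-L+1)$ and $p(t+1)$ from the mean of the $L-1$ prices between them.

**Theorem 3**

*Let a learning path remain in a compact subset of $P$, with $p(t+1)-p(t)\to0$.*

*(a) Every accumulation point is a self-sustaining equilibrium.*

*(b) If $n=2$ and all accumulation points lie in $E$, then $1/S(t+1)-1/S(t)$ is bounded and $\min_{\sigma=\pm1}|y'(t)-\sigma y(t)|=O(S(t)^{3/2})$.*

Thus in a duopoly the second term of (6) cannot be dropped, and convergence to a dispersed equilibrium is never geometric. Moreover, a firm which compared each new observation with the one it was discarding would see a pattern. Theorem 2(b) concerns only the $L$ observations in memory.

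**Proof of Theorem 3**

We have $S(t)\to0$. Successive windows share the point $p(t)$, so $|p(t+1)-m(t)|$ and $|m(t+1)-m(t)|$ are $O(S(t)+S(t+1))$. Formula (7) with $\delta=S(t)$, which does not require $X$ to have full rank, gives

$$\operatorname{dg}\big(J(m(t))\,T(t)/S(t)^2\big)=O(S(t)+S(t+1)).$$

The matrices $T(t)/S(t)^2$ are positive semi-definite with trace one. Passing to a subsequence proves (a).

For $n=2$ and $m\in E$, the linear map $T\mapsto(\operatorname{dg}(J(m)T),\operatorname{tr}T)$ on symmetric matrices is invertible by Lemma 1. Put $\omega_t=S(t)+S(t+1)+S(t+2)$. Then both $T(t)/S(t)^2$ and $T(t+1)/S(t+1)^2$ equal $\Sigma(m(t))+O(\omega_t)$. Also

$$T(t+1)-T(t)=(1-1/L)\,(y'y'^\top-yy^\top).$$

This quadratic form is non-negative on a unit vector orthogonal to $y$, and non-positive on one orthogonal to $y'$. Since $\Sigma(m(t))$ is uniformly positive definite, $S(t+1)/S(t)=1+O(\omega_t)$. Hence $\omega_t=O(S(t))$, and the first claim follows. It also follows that $y'y'^\top-yy^\top=O(S(t)^3)$. The inequality $|y'-y|\,|y'+y|\le\sqrt2\,|y'y'^\top-yy^\top|$ gives the second claim. ∎

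## Behaviour of the system along sequences of signs

A *word* $w=\sigma_1\cdots\sigma_M$ is a finite sequence of signs. Write $g_k=A_{\sigma_1}\cdots A_{\sigma_k}$, with $g_0=I$, and $A_w=g_M$. The word *leads* from $(m,X)$ to $(m,XA_w)$. The *orbit* of $(m,X)$ is the set of all $(m,Xg)$ with $g\in O(H)$. It consists of the states $(m,Y)$ with $YY^\top=XX^\top$.

By *random signs* we mean independent signs with mean $1/L$. This choice gives $v_\sigma(X)$ mean zero. Random signs serve only to prove that suitable words exist.

**Lemma 3**

*Let $L\ge n+3$.*

*(a) The matrices $A_w$ are dense in $O(H)$.*

*(b) For random signs and any continuous $f$ on $O(H)\times\{\pm1\}^{\mathbb N}$, the time average of $f(g_k,\sigma_{k+1},\sigma_{k+2},\dots)$ converges almost surely to the integral of $f$ with respect to Haar measure and independent random signs.*

*(c) There is $k_0\ge L$ such that, for every state $(m,X)$ and random signs, the probability that $(m,Xg_k)$ fails to be regular for some $k\ge k_0$ is at most $1/2$.*

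Let $\chi(m,X)$ be the minimum of $|\det N(m,XA_w\rho_1)|$ over words of length at most $k_0$, the empty word included. It is continuous, and even in $X$. Call a state *free* if $\chi>0$. By Lemma 1(a), free states have full measure, and so are dense, in every orbit.

A word is *admissible* at $(m,X)$ if $\sigma_1=+1$ and the states $(m,Xg_k)$, $0\le k<M$, are regular. Its *drift* is

$$h_w(m,X)=\sum_{k=1}^Mh_{\sigma_k\sigma_{k+1}}(m,Xg_{k-1}),\qquad\sigma_{M+1}=+1.$$

Drifts add when admissible words are concatenated.

Fix a compact set $\mathcal K$ of states which is a union of orbits. A continuous function $f$ on $\mathcal K\times\{\pm1\}^{\mathbb N}$ is *centred* if, for each $(m,X)$, the mean of $f(m,Xg,\sigma_1,\sigma_2,\dots)$ is zero when $g$ has Haar distribution and the signs are random. Fix a dense sequence $f_1,f_2,\dots$ among the centred functions of supremum norm at most one. A word of length $M$ is *$j$-typical* at $(m,X)$ if, for every infinite continuation of it and every $l\le j$,

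$$\Big|\frac1M\sum_{k=0}^{M-1}f_l(m,Xg_k,\sigma_{k+1},\sigma_{k+2},\dots)\Big|<\frac1j .$$

This is an open condition on the state, and it is preserved by concatenation.

The next lemma is the main step. It says that we can move against any error in the slow variables while the signs continue to look random.

**Lemma 4**

*Let $L\ge n+3$ and $\kappa>0$. Let $(m,X)\in\mathcal K$ have $\chi(m,X)\ge\kappa$, and suppose that $\chi>\kappa$ somewhere on its orbit. Then for every non-zero $\lambda\in\mathbb R^n\times F(m)$ and every $j$ there is a word $w$, admissible and $j$-typical at $(m,X)$, such that*

$$\chi(m,XA_w)>\kappa,\qquad\langle\lambda,h_w(m,X)\rangle<0 .$$

**Proof of Theorem 1**

We may take $\varepsilon$ small and prove the bounds with a constant multiple of $\varepsilon$, the constant depending only on $K$ and $\Sigma$. Put

$$V(m,T,z)=|m-z|^2+|T-\Sigma(m)|^2 .$$

Let $\mathcal K$ be the set of $(m,X)$ with $X\mathbf 1=0$ and $V(m,XX^\top,z)\le4\varepsilon^2$ for some $z\in K$. For small $\varepsilon$ this is a compact union of orbits. The function

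$$\max_{g\in O(H)}\min\{\chi(m,Xg),\ \chi(m,XgA_+)\}$$

is continuous and positive on $\mathcal K$. Choose $\kappa>0$ with $2\kappa$ below its minimum.

Let $\mathcal A$ be the compact set of triples $(m,X,z)$ with $z\in K$, $V\le\varepsilon^2$ and $\chi\ge\kappa$. Let $\mathcal A_0$ be the subset on which $XX^\top\in F(m)$. The *triple* of a bundle at date $t$ is its state together with $z(t)$.

*Choice of words.* The gradient of $V$ in $(m,T)$ is

$$\lambda=\big(2(m-z)-2\Sigma'(m)^*(T-\Sigma(m)),\ \ 2(T-\Sigma(m))\big),$$

where the star denotes the adjoint. On $\mathcal A_0$ it lies in $\mathbb R^n\times F(m)$, and it vanishes only if $V=0$.

Fix $j\ge2$ and apply Lemma 4 at each point of $\mathcal A_0$, with an arbitrary non-zero $\lambda$ where $V=0$. We obtain finitely many compact subsets of $\mathcal A$ whose relative interiors cover $\mathcal A_0$, and a word for each. Throughout its subset the word is admissible, is $j$-typical and leads to $\chi>\kappa$. Moreover, either $V<\varepsilon^2/j$ throughout the subset or $\langle\lambda,h_w\rangle<0$ throughout it. Let $\ell_j$ be the greatest length of these words.

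*Blocks.* Take a bundle at date $t$, of scale $\delta_t$ and sign $+1$, whose triple is in $\mathcal A$. Suppose that $\eta_k\le\eta$ for all $k\ge t$, with $\eta$ small. By (12) and compactness the triple lies in one of our subsets. Apply Lemma 2 along the corresponding word $w$, with scales $\delta_k$, ending with a bundle of sign $+1$. We call this a *$j$-block*.

By induction the states remain within $O(\delta_t)$ of the states $(m,Xg_k)$. They therefore lie in a fixed compact set of regular states, so Lemma 2 applies at each step. During the block the target moves by $O(\eta\delta_t)$, and the scale changes by a factor $1+O(\eta\delta_t)$. By (13) the total change in $V$ is

$$\delta_t\big(\langle\lambda,h_w\rangle+O(\sqrt\eta)\big),$$

with constants depending on $j$. Hence there are $\bar\eta_j>0$ and $c_j>0$ such that, when $\eta\le\bar\eta_j$:

i) if $V\ge\varepsilon^2/j$ at the start of the block then $V$ falls by at least $c_j\delta_t$, and otherwise it ends below $2\varepsilon^2/j$;

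ii) the final triple is again in $\mathcal A$;

iii) within the block $V$ changes by at most $\varepsilon^2/j$, so the states stay in $\mathcal K$, and they differ from $(m,Xg_k)$ by at most $1/j$;

iv) the averages of $f_1,\dots,f_j$ over the states and signs of the block are below $2/j$ in absolute value, whatever signs follow.

*The first bundle.* Choose $X^0$ with $X^0\mathbf 1=0$ and $X^0X^{0\top}=\Sigma(z(L))$ such that $\chi>2\kappa$ at both $(z(L),X^0)$ and $(z(L),X^0A_+)$. Let $(m,X)$ be any state within $\delta_L$ of $(z(L),X^0)$. Then $\operatorname{dg}(J(m)XX^\top)=O(\delta_L)$. The Remark after the proof of Lemma 2 gives a bundle at date $L$, of scale $\delta_L$ and sign $+1$, with state within $O(\delta_L)$ of $(z(L),X^0A_+)$. For small $\eta$, uniformly in $z(L)\in K$, its triple is in $\mathcal A$. Its first $L-1$ prices are the last $L-1$ columns of $m\mathbf 1^\top+\delta_LX$, and these fill an open set.

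*The path.* For (i), use 2-blocks for ever.

For (ii), begin with 2-blocks. Pass from $j$-blocks to $(j+1)$-blocks at the end $t$ of a block once

$$V<2\varepsilon^2/j,\qquad\sup_{k\ge t}\eta_k\le\bar\eta_{j+1},\qquad t\ge(j+1)\ell_{j+1}.$$

This eventually happens. Indeed $1/\delta_t$ grows at most linearly, so $\sum\delta_t$ diverges along the starting dates of blocks of bounded length. By i), $V$ then falls below $2\varepsilon^2/j$ and stays below it at the ends of blocks. By i) and iii), $V\to0$.

In either case, the initial segments $p(1),\dots,p(L)$ of the histories in the successive bundles form a decreasing sequence of non-empty compact sets. Take a point of the intersection. Since (3) is deterministic, it generates a learning path whose history at each date belongs to the bundle of that date. If that bundle has state $(m_t,X_t)$ and sign $\sigma_t$, then

$$|W(t)-m_t\mathbf 1^\top-\delta_tX_t|\le\delta_t^{7/4},\qquad|p(t+1)-m_t-\delta_tv_{\sigma_t}(X_t)|\le\delta_t^{7/4}.\tag{14}$$

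The conclusions follow from (14) and the bounds on $V$. For $t<L$ we also use $|z(t)-z(L)|\le L\eta^2$. ∎

**Proof of Theorem 2**

Take the path just constructed for (ii). For $j\ge3$ an unfinished $j$-block occupies at most a fraction $1/j$ of the elapsed time. By iv) and the density of the $f_l$,

$$\text{the time average of }f(m_t,X_t,\sigma_t,\sigma_{t+1},\dots)\text{ tends to zero for every centred }f.\tag{15}$$

Let $J_i$ be the $i$-th row of $J(m)$. By (1) the rows $\mathbf e_i^\top X$ and $J_iX$ are linearly independent at every state. Since $\hat b_i=\bar d_i/(2p_i(t+1)-m_i(t))=d_i(m_t)/m_{t,i}+O(\delta_t)$, formula (14) gives

$$u_i(t)^\top=\delta_t\big(\mathbf e_i^\top X_t+o(1)\big),\qquad r_i(t)^\top=\delta_t\big(J_iX_t+o(1)\big),\qquad e_i(t+1)=\delta_t\big(J_iv_{\sigma_t}(X_t)+o(1)\big).$$

So the standardised error is $\phi(m_t,X_t,\sigma_t)+o(1)$, where

$$\phi(m,X,\sigma)=\frac{\sigma L-1}{L-1}\,\frac{J_ix_1}{|J_iX|}.$$

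The factor $\sigma L-1$ has mean zero and variance $L^2-1$. The first coordinate of a uniform unit vector of $H$ has mean square $1/L$. Hence the functions

$$\phi,\qquad\phi^2-\frac{L+1}{L(L-1)},\qquad\phi(m,X,\sigma_1)\,\phi(m,Xg_k,\sigma_{k+1})\quad(k\ge1)$$

are centred. By iii), $(m_{t+1},X_{t+1})=(m_t,X_tA_{\sigma_t})+o(1)$. Part (a) now follows from (15).

For (b), let $\Pi(m,X)$ be the Gram–Schmidt orthonormalisation of $(\mathbf e_i^\top X,J_iX)$. The firm's pair is $\Pi(m_t,X_t)+o(1)$. Since $\Pi(m,Xg)=\Pi(m,X)g$, this pair is uniform when $g$ has Haar distribution. So $\varphi\circ\Pi-\int\varphi$ is centred for every continuous $\varphi$, and (15) gives weak convergence. The rejection region of an exact test has uniform measure $\alpha_0$ and a boundary of measure zero, which gives the last claim. ∎

## An example

Take the values simulated by Brousseau and Kirman: $\alpha=1$, $\beta=3$, $\gamma=2$ and $L=5$. The Nash price is $1/4$ and the joint monopoly price is $1/2$. Every common price strictly between them is in $E$. Let

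$$z_1(t)=z_2(t)=\tfrac38+\tfrac19\sin\log(t+t_0),\qquad\delta_t=(t+t_0)^{-3/4}.$$

Then $\eta_t=O((t+t_0)^{-1/4})$, so Theorems 1 and 2 apply when $t_0$ is large.

Along the resulting path prices swing for ever between about $0.264$ and $0.486$, that is, between near competition and near cartel. The sum of all squared forecast errors is finite. A firm which runs an exact five per cent Durbin–Watson test in every period rejects its model five per cent of the time in the long run.

## Conclusions

Kirman showed that the steady state of mis-specified least squares learning is indeterminate. With a finite memory $L\ge n+3$ the indeterminacy extends to the whole course of prices. In a given market, any sufficiently slow motion within a compact set of dispersed equilibria is produced by some initial history. Long alternations between high and low prices therefore need neither shocks nor strategic intent. Vanishing errors, absence of serial correlation and well-behaved residuals do not, even together, show that prices are settling.

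The construction uses a common memory, equal weights and the absence of noise. Its paths are unstable: in the proof of Lemma 2, a change in one price is magnified by a factor of order at least $1/\delta$ in the next. By continuity any finite stretch of such a path is followed from an open set of initial prices, but we do not claim this for the whole path. Whether finite-memory learning fails to converge from almost every initial history remains open.

## BIBLIOGRAPHY

Anufriev M., D. Kopányi and J. Tuinstra (2013), "Learning cycles in Bertrand competition with differentiated commodities and competing learning rules", Journal of Economic Dynamics and Control, 37.

Aubry S. and G. Abramovici (1990), "Chaotic trajectories in the standard map. The concept of anti-integrability", Physica D, 43.

Baek J., V.F. Farias and F. Wu (2026), "Misspecified estimate-then-optimize leads to supra-competitive prices", arXiv:2605.16064.

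Boldrin M. and L. Montrucchio (1986), "On the indeterminacy of capital accumulation paths", Journal of Economic Theory, 40.

Borda B. (2021), "Berry–Esseen smoothing inequality for the Wasserstein metric on compact Lie groups", Journal of Fourier Analysis and Applications, 27; arXiv:2005.04925.

Brännström N. and V. Gelfreich (2008), "Drift of slow variables in slow-fast Hamiltonian systems", Physica D, 237.

Brousseau V. and A. Kirman (1991), "The dynamics of learning in mis-specified models", EUI Working Paper ECO No. 91/40.

Cooper W.L., T. Homem-de-Mello and A.J. Kleywegt (2015), "Learning and pricing with models that do not explicitly incorporate competition", Operations Research, 63.

Grandmont J.-M. (1998), "Expectations formation and stability of large socioeconomic systems", Econometrica, 66.

Hommes C. and G. Sorger (1998), "Consistent expectations equilibria", Macroeconomic Dynamics, 2.

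Kakutani S. (1951), "Random ergodic theorems and Markoff processes with a stable distribution", Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability.

Kirman A.P. (1975), "Learning by firms about demand conditions", in Adaptive Economic Models, R.H. Day and T. Groves (eds.), Academic Press.

Kirman A.P. (1983), "On mistaken beliefs and resultant equilibria", in Individual Forecasting and Aggregate Outcomes, R. Frydman and E. Phelps (eds.), Cambridge University Press.

Light B. and W. Wang (2026), "Conjectural variations in competitive dynamic pricing: a learning foundation via experimentation design and feedback structure", arXiv:2602.12888.

Moeckel R. (2002), "Generic drift on Cantor sets of annuli", Contemporary Mathematics, 292.

Schönhofer M. (1999), "Chaotic learning equilibria", Journal of Economic Theory, 89.

Stromberg K. (1960), "Probabilities on a compact group", Transactions of the American Mathematical Society, 94.

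Varjú P.P. (2013), "Random walks in compact groups", Documenta Mathematica, 18; arXiv:1209.1745.

Wu Y. and A. Zeevi (2026), "Oblivious learning and collusive pricing", arXiv:2606.05363.

## Appendix

### Proof of Lemma 1

(a) The $i$-th component of $N(p,y)\xi$ is $(Jy)_i\xi_i+y_i(J\xi)_i$. Hence $\det N(p,\mathbf e_i)=2J_{ii}\prod_{j\ne i}J_{ji}$, which is non-zero for some $i$.

(b) By (a), the map $T\mapsto\operatorname{dg}(J(p)T)$ is onto $\mathbb R^n$ near any point of $E$. Its kernel $F(p)$ therefore varies smoothly, and a positive definite element extends to a smooth local positive definite section. Thus $E$ is open. Combine the local sections by a partition of unity and divide by the trace.

(c) Suppose that $F(p)$ contains no positive definite matrix. By separation, some non-zero positive semi-definite $M$ is orthogonal to $F(p)$. Then $M=\Lambda J+J^\top\Lambda$ for a non-zero diagonal matrix $\Lambda$. From $M_{ii}\ge0$ we get $\Lambda_{ii}\le0$. So $v^\top Mv=2\sum_i\Lambda_{ii}v_i(Jv)_i<0$, a contradiction. ∎

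### Proof of Lemma 2

For $|\xi|\le\delta^{3/4}$ the point $q=m+\delta(v_\sigma(X)+\xi)$ is within $2\delta^{7/4}$ of $q^0$, and so lies in the ball of the bundle. Write $W(q)=m\mathbf 1^\top+\delta(X+\Delta(\xi))$. Then $|\Delta|\le2\delta^{3/2}$, and $\Delta$ has Lipschitz constant $\delta^{3/4}$.

Dropping the first column and appending $q$ gives the window $m'\mathbf 1^\top+\delta X'$, where

$$m'=m+\delta(\mu_\sigma+\xi/L+\Delta_1),\qquad X'=XA_\sigma+\xi\rho_L^\top+\Delta_2,\tag{A1}$$

and $\Delta_1,\Delta_2$ are fixed linear functions of $\Delta$. Since $XA_\sigma\rho_L=\sigma x_1$,

$$X'X'^\top=XX^\top+\sigma\,x_1\odot\xi+O(\delta^{3/2}),\tag{A2}$$

and the remainder has Lipschitz constant $O(\delta^{3/4})$ in $\xi$.

Let $u^0=v_{\sigma'}(XA_\sigma)$. For $|u-u^0|\le2$ we seek $\xi$ such that the new window produces the price $q'=m+\delta(\mu_\sigma+u)$. The condition is

$$\Phi(m',X',u-\xi/L-\Delta_1,\delta)=0.$$

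By (8), (A1) and (A2) it reads

$$\sigma N(m,x_1)\xi+\operatorname{dg}(J(m)XX^\top)+\delta\operatorname{dg}\big(J'(m)[\mu_\sigma]XX^\top\big)+\delta\Psi(m,XA_\sigma,u,0)+\mathcal R(\xi,u)=0.\tag{A3}$$

Here $\mathcal R=O(\delta^{3/2})$, with Lipschitz constants $O(\delta^{3/4})$ in $\xi$ and $O(\delta)$ in $u$. The three middle terms are $O(\delta)$ by (12), and $N^{-1}$ is bounded on the compact set.

Solving (A3) for the $\xi$ in its first term therefore defines a contraction of the ball $|\xi|\le\delta^{3/4}$ when $\delta$ is small. Its fixed point $\xi(u)$ is $O(\delta)$ and has Lipschitz constant $O(\delta)$. Substituting (12) in (A3) gives

$$\xi(u^0)=-\delta\sigma N(m,x_1)^{-1}\Gamma_{\sigma\sigma'}+O(\delta^{3/2}).\tag{A4}$$

Now $|\delta/\delta'-1|\le\eta\delta$, so $\delta/2\le\delta'\le2\delta$. Take as the new ball the points $q'$ within $\delta'$ of $m+\delta(\mu_\sigma+u^0)$. To each attach the old history belonging to $\xi(u)$, extended by the corresponding $q$.

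Requirement i) holds by construction. The new window has Lipschitz constant $O(\delta)$ in $q'$, which gives ii). At the centre, $q'-m'-\delta v_{\sigma'}(X')=O(\delta^2)$, which gives iii) with $(\tilde m,\tilde X)=(m',(\delta/\delta')X')$. Finally, (13) follows from (A1), (A2), (A4) and $\delta\le\eta$. ∎

**Remark**

Let $(m,X)$ lie in a compact set of regular states and satisfy $\operatorname{dg}(J(m)XX^\top)=O(\delta)$. The argument applies with $\Delta\equiv0$, $\delta'=\delta$ and no earlier history, because the precise form of (12) is used only in (A4). It gives a bundle at date $L$, of sign $\sigma'$, whose state is within $O(\delta)$ of $(m,XA_\sigma)$. Its first $L-1$ prices are $m+\delta x_2,\dots,m+\delta x_L$.

### Proof of Lemma 3

(a) The closure of the set of $A_w$ is a closed subsemigroup of a compact group, and hence a group. It contains $R_1$ and its conjugates $R_s$.

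The angle between two of the vectors $\rho_s$ has cosine $-1/(L-1)$. As $2/(L-1)$ is not an algebraic integer, this angle is an irrational multiple of $\pi$. So the powers of $R_sR_{s'}$ are dense among the rotations of the plane spanned by $\rho_s$ and $\rho_{s'}$. The Lie algebra of the group thus contains all the matrices $\rho_s\rho_{s'}^\top-\rho_{s'}\rho_s^\top$, and these span the skew-symmetric maps of $H$. Since the group also contains a reflection, it is $O(H)$.

(b) Kakutani's (1951) theorem says that the skew product formed from independent, identically distributed measure-preserving maps is ergodic if the only sets invariant under almost all the maps are trivial. By (a), the map $(g,\sigma_1,\sigma_2,\dots)\mapsto(gA_{\sigma_1},\sigma_2,\dots)$ is therefore ergodic. Birkhoff's theorem gives the claim for almost every starting point $g$. Right multiplication is an isometry and $f$ is uniformly continuous, so the claim holds also for $g=I$.

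(c) We use Corollary 2 of Borda (2021), which rests on Varjú (2013). It states that if the convolution powers of a Borel probability $\nu$ on a compact connected semisimple Lie group converge weakly to Haar measure, then there are $C,c>0$ such that, for all Lipschitz $\varphi$,

$$\Big|\int\varphi\,d\nu^{*j}-\int\varphi\,dg\Big|\le C\operatorname{Lip}(\varphi)\,e^{-cj^{1/3}}.\tag{A5}$$

Weak convergence holds unless the support of $\nu$ lies in a proper closed subgroup or in a coset of a proper closed normal subgroup (Stromberg (1960)).

Let $0=\tau_0<\tau_1<\cdots$ be the dates at which $\det g_k=1$. Since $\det A_-=-\det A_+$, we have $\mathbb E\tau_1<\infty$. The sequence $g_{\tau_j}$ is a random walk on $SO(H)$, which is connected and semisimple because $\dim H\ge4$. By (a) its steps generate a dense subgroup. They cannot lie in one coset of a proper closed normal subgroup, since the quotient would then be abelian. So (A5) applies to this walk.

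Given a state, let $f(\xi)$ be $\det N(m,X\xi)$ divided by its largest absolute value on the unit sphere of $H$. This is defined by Lemma 1(a), as $X$ has rank $n$. It is a form of degree $n$, so its Lipschitz constant on the sphere is bounded in terms of $n$ and $L$.

On each great circle through a maximiser of $|f|$, the function $f$ is a trigonometric polynomial of degree at most $n$ and supremum norm one. Factoring it into at most $2n$ complex linear factors shows that $|f|\le r$ only on arcs of total length $O(r^{1/(2n)})$. By polar coordinates, the set $\{|f|\le r\}$ has measure $O(r^{1/(2n)})$ on the sphere.

Apply (A5) to $\varphi(g)=\max\{0,1-|f(g\xi)|/r\}$, with $|\xi|=1$ and $r=j^{-4n}$. Uniformly in the state and in $\xi$,

$$\Pr\{f(g_{\tau_j}\xi)=0\}\le C'j^{-2}.$$

A failure of regularity at a date $k\in[\tau_j,\tau_{j+1})$ means that $f(g_{\tau_j}\xi_k)=0$, where $\xi_k=g_{\tau_j}^{-1}g_k\rho_1/|\rho_1|$. The list of these vectors is independent of $g_{\tau_j}$. So a failure in this interval has probability at most $C'j^{-2}\,\mathbb E\tau_1$. Choose $j_0$ so that these bounds sum to less than $1/4$ over $j\ge j_0$. Then choose $k_0\ge L$ with $\Pr\{\tau_{j_0}>k_0\}<1/4$. ∎

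### Repetitions alone change the shape of the window

The word consisting of $L$ plus signs leads from any state $(m,Y)$ back to itself. By (11) its drift is $(0,B(Y))$, where, with indices modulo $L$,

$$B(Y)=\sum_{s=1}^Ly_s\odot N(m,y_s)^{-1}D(y_{s+1}-y_s).$$

**Lemma 5**

*Let $L\ge n+3$, let $(m,X)$ be a state and let $Q\in F(m)$ be non-zero. The orbit contains a free state $(m,Y)$ with $\langle Q,B(Y)\rangle<0$.*

**Proof**

Suppose not. Since $B$ is odd, $\langle Q,B\rangle$ vanishes at all free states of the orbit. Call $y$ *good* if $\det N(m,y)\ne0$. By density, $\langle Q,B(Y)\rangle=0$ whenever $Y$ lies in the orbit and has good columns. This set of matrices is closed under permutations of the columns, and $D$ is constant on it.

For good $y$ define $\zeta(y)\in\mathbb R^n$ by

$$\zeta(y)\cdot N(m,y)\xi=\langle Q,y\odot\xi\rangle\quad\text{for all }\xi.\tag{A6}$$

Fix such a $Y$ and put $c_{ab}=\zeta(y_a)\cdot Dy_b$. The sum of $c_{ab}$ over the edges $(a,b)$ of any cyclic ordering of $1,\dots,L$ equals $\sum_ac_{aa}$. We use an exchange argument familiar from travelling salesman problems in which all tours have the same length.

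Inserting the index 1 into the edge $(a,b)$ of a cyclic ordering of $2,\dots,L$ adds $\iota(a,b)=c_{a1}+c_{1b}-c_{ab}$ to the sum. So $\iota$ takes the same value on all edges of that ordering. For distinct $a,b,b'\ge3$ we obtain $\iota(2,b)=\iota(a,2)=\iota(2,b')$. As $L\ge5$, it follows that

$$(\zeta(y_1)-\zeta(y_2))\cdot D(y_b-y_{b'})=0\qquad(b,b'\ge3).\tag{A7}$$

By continuity, (A7) holds for every $Y$ in the orbit whose first two columns are good.

Split $H$ orthogonally into $H_1$, spanned by $\rho_1$ and $\rho_2$, and $H_0$, spanned by the vectors $\mathbf e_b-\mathbf e_{b'}$ with $b,b'\ge3$. Then $\dim H_0=L-3\ge n$. Given small good vectors $y_1,y_2$, define $Y_1:H_1\to\mathbb R^n$ by $Y_1\rho_s=y_s$. The matrix $XX^\top-Y_1Y_1^\top$ is positive definite, so it equals $Y_0Y_0^\top$ for some surjective $Y_0:H_0\to\mathbb R^n$.

Together $Y_1$ and $Y_0$ define a $Y$ in the orbit whose first columns are $y_1,y_2$ and for which the differences $y_b-y_{b'}$ span $\mathbb R^n$. By (A7), $\zeta(y_1)=\zeta(y_2)$.

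Thus $\zeta$ is a constant $\zeta_0$ on the small good vectors. The corresponding matrices $y\odot\xi$ span the symmetric matrices. So (5) and (A6) give $\langle Q,T\rangle=\zeta_0\cdot\operatorname{dg}(J(m)T)$ for every symmetric $T$. Taking $T=Q\in F(m)$ gives $Q=0$, a contradiction. ∎

### Proof of Lemma 4

We work within the orbit and omit $m$. Let $\mathcal S=\{\chi\ge\kappa\}$ and $\mathcal S^\circ=\{\chi>\kappa\}$. Both are non-empty and symmetric under $Y\mapsto-Y$. Write $\lambda=(a,Q)$, and call $\langle\lambda,h_w\rangle$ the *cost* of $w$.

Start random signs at a free state. By Lemma 3(c) all states visited are regular with probability at least $1/2$, while $\sigma_1=+1$ with probability greater than $1/2$. Hence

$$\text{with positive probability every initial segment is admissible.}\tag{A8}$$

*Step 1: connecting words.* Let $\mathcal U$ be a non-empty open subset of the orbit and let $Y$ be free. By Lemma 3(b), almost surely $Yg_k\in\mathcal U$ infinitely often, and all sufficiently long initial segments are $2j$-typical at both $Y$ and $-Y$. The choice of continuation has a vanishing effect on long averages, since the $f_l$ are uniformly continuous. By (A8) there is therefore a word which is admissible at $Y$, is $2j$-typical at $\pm Y$, and leads from $Y$ into $\mathcal U$.

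These conditions are open in $Y$. So finitely many words, assigned to the members of a finite cover by compact sets, serve for all $Y\in\mathcal S$. For some $r_0>0$, the word assigned to $Y$ keeps its properties at all points of the orbit within $r_0$ of $Y$, and the states at which its steps begin lie in a fixed compact set of regular states. In particular the costs of these words are bounded. The bounds depend on $\mathcal U$.

*Step 2: words of negative cost.* We show that there is $\ell$ such that, from every $Y\in\mathcal S$, some admissible word of length at most $\ell$ leads into $\mathcal S^\circ$ at a cost below $-1$. By compactness it is enough to find such a word, of any length, for each $Y$.

Suppose that $Q\ne0$. By Lemma 5 the free states with $\langle Q,B\rangle<0$ form a non-empty open set. Go to this set by Step 1, repeat the word of $L$ plus signs sufficiently often, and go to $\mathcal S^\circ$ by Step 1.

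Suppose that $Q=0$, so that $a\ne0$. The cost of the first $k$ signs is then

$$Z_k=\sum_{l\le k}a\cdot\mu_{\sigma_l}(Yg_{l-1}),$$

an expression which is defined for every word. Put $c(Y)=\frac2{L(L+1)}\sum_ss\,y_s$. Computing this weighted mean for the columns $y_2,\dots,y_L,v_\sigma(Y)$ gives

$$\mu_\sigma(Y)+c(YA_\sigma)-c(Y)=\tfrac2{L+1}\,v_\sigma(Y).$$

With random signs, $Z_k$ therefore differs by a bounded amount from a martingale with bounded increments. These increments are at least $\frac2{L+1}|a\cdot Yg_k\rho_1|$ in absolute value. By Lemma 3(b), and because $Y$ has rank $n$, they almost surely do not tend to zero. A martingale with bounded increments almost surely either converges or is unbounded in both directions. So $\liminf Z_k=-\infty$ almost surely.

By Lemma 3(a) and compactness, every point of the orbit is led into $\mathcal S^\circ$ by some word of bounded length. Such a word has probability bounded below and changes $Z_k$ by a bounded amount. By the conditional Borel–Cantelli lemma there is almost surely a $k$ with $Yg_k\in\mathcal S^\circ$ and $Z_k<-1$. Together with (A8) this gives the required word.

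*Step 3: long typical words of small cost.* Concatenate words from Step 1 with $\mathcal U=\mathcal S^\circ$, starting at $X$. This gives admissible $2j$-typical words $w$ of arbitrarily great length $M$, all leading into $\mathcal S^\circ$. Let $r_0$ be the margin for this choice of $\mathcal U$, and let $0<r<r_0$. By Step 1, choose $w'$ leading from $XA_w$ to a point within $r$ of $-X$. Its cost is bounded by a number $C_2(r)$ independent of $M$.

Consider the word $ww'w$. The matrices $A_\sigma$ are isometries, so during the second copy of $w$ the state stays within $r$ of the negative of the corresponding state in the first copy. Hence $ww'w$ is admissible and $2j$-typical, and it leads into $\mathcal S^\circ$. The functions $h_{\sigma\sigma'}$ are odd, and Lipschitz on compact sets of regular states. So the costs of the two copies cancel up to $C_1rM$, with $C_1$ independent of $r$ and $M$.

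*Step 4: conclusion.* Append $\lfloor M/(j\ell)\rfloor$ words from Step 2. They make up at most a fraction $1/(2j)$ of the whole word, which is therefore $j$-typical. It is admissible, it leads into $\mathcal S^\circ$, and its cost is at most

$$C_1rM+C_2(r)-\lfloor M/(j\ell)\rfloor .$$

Choose $r<r_0$ with $C_1r<1/(2j\ell)$, and then choose $M$ large. The cost is negative. ∎
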